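# Online Caching with Predictions and Switching Costs: The Sharp Regret Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A cache holds $C$ of $N$ files, receives an untrusted prediction of each request, and pays $1$ per miss and $D$ per fetch. Zhang proved a sublinear regret bound for Optimistic Follow the Perturbed Leader (OFTPL) in this model. That bound grows with $N$ and has no matching lower bound, so it does not determine what predictions are worth.

We find the minimax small-loss regret of large caches, including its leading constant, for every $D$ and every prediction quality. The leading term is $\sqrt{2HV}$. Here $H=(N-C)\ln\frac N{N-C}\le C$, and $V$ is an explicit piecewise linear function of the numbers of correct predictions, unpredicted requests and false predictions outside the best static cache. Predictions lower this term exactly when their precision exceeds $D/(D+1)$.

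With perfect predictions the constant jumps at $D=1$. For $D\ge1$, a large cache still has regret of order $\sqrt{CT}$ over $T$ rounds. For $D<1$ and $L$ wrong predictions we obtain regret $O_D(C+\sqrt{CL}+\sqrt{T\ln C/C})$, whose horizon term decreases with the cache size.

# Chapter 1. Introduction

A caching policy has low regret if, on every request sequence, it costs little more than the best fixed cache chosen in hindsight. When fetching is free, good predictions remove most of the regret. When fetching is costly, acting on a prediction has a price even if the prediction is right. This work computes how much benefit remains.

## 1.1 Caching Problem

In each round a predictor names a file, the policy may change the cache, and a request arrives. Files are stored whole, and the capacity is never exceeded. The policy must learn which files deserve a permanent place, and it must also decide how often to prefetch. The two tasks interact, because prefetching a file that was about to be admitted anyway costs nothing extra.

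## 1.2 Related Works

Paschos et al. [2] studied caching by regret minimization. Bhattacharjee et al. [3] proved a lower bound of order $\sqrt{CT}$ and analyzed Follow the Perturbed Leader (FTPL). Gradient policies with randomized rounding appear in [4, 5].

Mhaisen et al. [6] obtained regret $O(\sqrt{CL})$ with predictions and free fetches. Mukhopadhyay and Sinha [7] obtained $O(\sqrt{(D+1)CT}\,(\ln (N/C))^{1/4})$ with switching costs and no predictions.

The closest work is Zhang's thesis [1], which combines the two features. After optimizing its parameter and dropping an additive constant, the bound of [1, Theorem 3.3] is

$$4\left(\frac{\ln(Ne/C)}{\pi}\right)^{1/4}\sqrt{C\Big(D(T+L)+3\sqrt{L(T+L)}\Big)}.\tag{1.1}$$

By comparing upper bounds, Zhang finds an advantage for perfect predictions when $D\le2$, and estimates that an accuracy of about 97% is needed.

Small-loss bounds depend on the number $M$ of misses of the best static cache. With $D=0$ and no predictions, capped exponential weights give $\sqrt{2HM}+H$ [8, 9]. Nie et al. [10] showed that this order is optimal. Experts algorithms were applied to paging in [11, 12]. Switching costs are studied for experts in [13] and for linear optimization with hints in [14].

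We borrow three ideas. Exponential perturbations and their small-loss analysis come from Kalai and Vempala [15]. Changing the coupling between rounds while keeping each round's distribution is the principle of the lazy algorithms in [15, 16]. Our penalty updates are a randomized form of the second-order corrections in [17].

## 1.3 Contribution

1) We determine the minimax small-loss regret with its exact leading constant (Theorems 3.1 and 3.2). The upper bound uses FTPL with a randomly available spare slot, coupled to the admission of new files. The lower bound uses bursts of requests during which a fetch exactly breaks even.

2) In the parameters $T,L$ of [1], we remove the dependence on $N$ from (1.1) and reduce the leading constant. For large caches we match the new bound from below, within a factor independent of $D$ and of the error rate (Theorem 3.3).

3) For every fixed $D\in(0,1)$, we reduce the horizon term of (1.1) by a factor of order at least $C/\sqrt{\ln C}$. The policy knows neither $T$ nor $L$ (Theorem 3.4). No such reduction is possible for $D\ge1$.

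# Chapter 2. Online Learning Algorithms for Caching

## 2.1 System Description

Throughout, $C\ge2$ and $N\ge2C$. Put $K=N-C$ and $H=K\ln(N/K)$, so that $C\ln2\le H\le C$. Constants in $O_D(\cdot)$ depend only on $D$.

**Cache configuration and request.** In round $t$ the policy sees a prediction $j_t\in[N]$, chooses $Y_t\subseteq[N]$ with $|Y_t|\le C$, and then sees the request $i_t$. The input $(j_t,i_t)_t$ is finite and fixed in advance. The policy may randomize. It chooses $Y_0$ for free; prescribing $Y_0$ would add at most $DC$.

**Cost and regret.** The cost is

$$\mathrm{cost}=\sum_t\Big(\mathbf 1\{i_t\notin Y_t\}+\tfrac D2|Y_t\triangle Y_{t-1}|\Big).$$

For a set $S$ of $C$ files, let $M(S)$ be the number of requests outside $S$. The regret is $\mathbb E\,\mathrm{cost}-\min_SM(S)$, as in [1, Eq. (2.3)].

**Prediction.** A round with $i_t=j_t$ contains one *event*, a *true alarm* for $i_t$. Any other round contains two events, a *surprise* for $i_t$ and a *false alarm* for $j_t$. Let $P(S)$, $U(S)$ and $F(S)$ count the true alarms, surprises and false alarms for files outside $S$. Thus $M(S)=P(S)+U(S)$.

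**Minimax regret.** We consider the best worst-case regret over two classes of inputs, whose parameters are known to the policy.

- $R^*(P,U,F)$ refers to inputs of any length for which some best static cache $S$ has $P(S)\le P$, $U(S)\le U$ and $F(S)\le F$.
- $R^\circ(T,L)$, for $L\le T$, refers to inputs with at most $T$ rounds and at most $L$ wrong predictions.

**Definition 2.1.** For $s\ge0$ let

$$q_s=1-2s+2D\max\{1,s\},\qquad Q_s(P,U,F)=q_sP+(2D+1)U+2DsF.$$

Write $Q_s(S)$ for $Q_s(P(S),U(S),F(S))$. Let $\mathcal S_D$ be $\{0,D+\frac12\}$ if $D\le\frac12$, $\{0,1,\frac1{2-2D}\}$ if $\frac12<D<1$, and $\{0,1\}$ if $D\ge1$. Define $V=\min_{s\in\mathcal S_D}Q_s$. Explicitly,

$$V(P,U,F)=(2D+1)U+\begin{cases}(2D+1)\min\{P,\ DF\},&D\le\frac12,\\[2pt] \min\{(2D+1)P,\ (2D-1)P+2DF,\ \frac{D}{1-D}F\},&\frac12<D<1,\\[2pt] \min\{(2D+1)P,\ (2D-1)P+2DF\},&D\ge1.\end{cases}\tag{2.1}$$

Note that $0\le q_s\le2D+1$ for every $s\in\mathcal S_D$.

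## 2.2 Follow the Perturbed Leader

Fix $\eta\in(0,1]$. File $i$ has a count $X_i$ and a score $\sigma_i=X_i-\gamma_i$, where the $\gamma_i$ are independent exponential variables of rate $\eta$. An *update* of $i$ adds one to $X_i$. Let $A$ be the set of the $C$ files with the highest scores. Let $m$ be the file of $A$ with the lowest score, and put $\theta=\sigma_m$.

We use two initializations.

- A *cold start* has all counts zero. We put $h=0$ and $J(S)=H$.
- A *warm start* from a $C$-set $A_0$ gives count $h=(\ln C)/\eta$ to the files of $A_0$ and zero to the others. We put $J(S)=1+|A_0\setminus S|\ln C$.

**Lemma 2.1.** Fix a finite sequence of updates. For an update $e$ of file $i$, let $w_e=\mathbb P(i\notin A)$ and $\mu_e=\mathbb P(i=m)$ just before it. Let $\Theta$ be at least the $C$-th largest number of updates received by a file.

(a) For every $C$-set $S$, $\ (1-\frac\eta2)\sum_ew_e\le\#\{\text{updates outside }S\}+J(S)/\eta$.

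(b) $\sum_e\mu_e\le2(\Theta+h+1/\eta)$.

(c) An update of $i$ multiplies $\mathbb P(i\notin A)$ by at least $e^{-\eta}$. An update of another file does not decrease it.

*Proof.* For $x\ge0$, the density of $\sigma_i+x$ is everywhere at least $e^{-\eta x}$ times the density of $\sigma_i$. This gives the first claim of (c), and the second is immediate.

Let $\Psi$ be the sum of the $K$ lowest scores. Condition on the scores other than $\sigma_i$, and let $\theta_-\le\theta_+$ be the $C$-th and $(C-1)$-th largest of them. Updating $i$ increases $\Psi$ and $\theta$ by

$$\int_0^1\mathbf 1\{\sigma_i+x<\theta_-\}\,dx\quad\text{and}\quad\int_0^1\mathbf 1\{\theta_-<\sigma_i+x<\theta_+\}\,dx,$$

respectively. Since $\int_0^1e^{-\eta x}dx\ge1-\eta/2$, the density comparison gives

$$(1-\tfrac\eta2)\sum_ew_e\le\mathbb E[\Psi_{\rm end}-\Psi_{\rm start}],\qquad(1-\tfrac\eta2)\sum_e\mu_e\le\mathbb E[\theta_{\rm end}-\theta_{\rm start}].$$

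The $j$-th largest of the $\gamma_i$ has mean $\eta^{-1}\sum_{l=j}^N1/l$. Taking $j=K+1$ gives $\mathbb E\theta_{\rm start}\ge-\ln(N/K)/\eta\ge-1/\eta$. Also $\theta_{\rm end}\le\Theta+h$. This proves (b).

For a cold start, summing the same means over $j\le K$ gives $\mathbb E\Psi_{\rm start}\ge-(K+H)/\eta$. At the end, $\mathbb E\Psi\le\sum_{i\notin S}X_i-K/\eta$. This proves (a) for a cold start.

For a warm start, let $\Phi$ be the sum of the $C$ highest scores. Each update increases $\Phi+\Psi$ by one. Initially all scores outside $A_0$ are negative, so

$$\mathbb E\Phi_{\rm start}\le C\,\mathbb E(h-\gamma_1)^+=Ch-C/\eta+1/\eta.$$

Using the files of $S$ at the end gives

$$\mathbb E\Phi_{\rm end}\ge\#\{\text{updates in }S\}+(C-|A_0\setminus S|)h-C/\eta.$$

Subtracting proves (a). □

# Chapter 3. Performance Analysis

## 3.1 OFTPL with a Spare Slot

Our policy remembers the counts, a flag $b\in\{0,1\}$, and the *state* $(A,(\sigma_i)_{i\in A})$. Scores outside $A$ are forgotten. When $b=1$, the slot of $m$ is released for prefetching. Accordingly, let $B=A\setminus\{m\}$ if $b=1$ and $B=A$ otherwise.

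**Algorithm 1.** The parameters are $\eta\in(0,1]$, $s\ge0$ with $r=s\eta\le\frac12$, and $\lambda\ge0$. Sample the initial state as in Section 2.2, draw $b\sim\mathrm{Bernoulli}(r)$ independently, and set $Y_0=A$. In round $t$:

1. Let $\Gamma_t=B\cup\{j_t\}$ if $b=1$ and $j_t\notin A$. Otherwise let $\Gamma_t=B$.
2. Fetch the files of $\Gamma_t\setminus Y_{t-1}$, evicting equally many files outside $\Gamma_t$.
3. Observe $i_t$ and call Update$(i_t)$.
4. Make *penalty updates*, using independent coins. If $i_t=j_t$, call Update$(i_t)$ with probability $\lambda q_s$. Otherwise call Update$(i_t)$ with probability $\lambda(2D+1)$, and then Update$(j_t)$ with probability $2Ds\lambda$.

**Update$(i)$.** If $i\in A$, add one to $\sigma_i$. If $i\notin A$, consider the variable $\xi=\min\{X_i,\theta\}+1-\gamma'$, where $\gamma'$ is exponential of rate $\eta$. Let $\pi=\mathbb P(\xi>\theta)\le1-e^{-\eta}\le\eta$, and do the following.

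- *Admit* $i$ with probability $\min\{\pi,r\}/r$ if $b=1$, and with probability $(\pi-r)^+/(1-r)$ if $b=0$.
- If $i$ is admitted, replace $m$ by $i$ in $A$, draw $\sigma_i$ from the law of $\xi$ given $\xi>\theta$, and redraw $b\sim\mathrm{Bernoulli}(r)$.
- If $i$ is not admitted and $b=0$, set $b=1$ with probability $(r-r')/(1-r')$, where $r'=(r-\pi)^+/(1-\pi)\le r$.

In all cases, finish by adding one to $X_i$.

Admissions thus overlap as much as possible with the presence of the spare slot. The slot disappears only when an admission uses it, so a false alarm never forces the released file to be fetched back.

**Lemma 3.1.** Fix the input and the coins of step 4. After every update, the state has the law described in Section 2.2 for the current counts, and $b$ is an independent $\mathrm{Bernoulli}(r)$ variable.

*Proof.* We use induction. For $i\in A$, the state changes deterministically as in FTPL, and $b$ is unchanged.

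Let $i\notin A$. In FTPL, the law of $\sigma_i$ given the state is that of $X_i-\gamma_i$ conditioned to be below $\theta$. By memorylessness, $\sigma_i+1$ then has the law of $\xi$. Given the state, our policy admits $i$ with probability $\min\{\pi,r\}+(\pi-r)^+=\pi$. So the new state has the right law.

Given the old state and no admission, the old flag equals $1$ with probability $r'$, and the last rule raises this probability to $r$. After an admission the flag is redrawn. Hence the new flag is $\mathrm{Bernoulli}(r)$ conditionally on both the old and the new state. □

With the coins of step 4 still fixed, let $W_P$, $W_U$ and $W_F$ be the sums of $\mathbb P(i\notin A)$ over all true alarms, surprises and false alarms. Here $i$ is the file concerned, and $A$ is taken at the start of the round. Let $W_E$ be the corresponding sum over penalty updates, with $A$ taken just before each. Let $\Theta$ be as in Lemma 2.1, and put

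$$\mathcal E=2(1+D)s(\eta\Theta+\eta h+1).$$

**Lemma 3.2.** Conditionally on the coins of step 4,

$$\mathbb E\,\mathrm{cost}\le(1-\tfrac\eta2)(W_P+W_U)+\tfrac\eta2Q_s(W_P,W_U,W_F)+D\eta W_E+\mathcal E.\tag{3.1}$$

*Proof.* The cache always has $C$ files, so the switching cost is $D$ per fetch. List, round by round, the set $B$ at the start, then $\Gamma_t$, then $B$ after each update. A file fetched in round $t$ lies in $\Gamma_t$ but not in $\Gamma_{t-1}$, where $\Gamma_0$ denotes the initial $B$. So the number of fetches is at most the number of times a file enters along this list.

During Update$(i)$ only $i$ can enter, and only if it is admitted, or if $i=m$ and $b=1$. Indeed, after an admission the new $A$ lies in $B\cup\{i\}$. If $i\notin A$ is not admitted, then $A$ and $m$ are unchanged and $b$ does not decrease. If $i\in A$, then $A$ and $b$ are unchanged, and $m$ can change only if $i=m$.

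For a true alarm with $i\notin A$, the prefetch and the admission together cause at most one entry. Given the state, this entry has probability $\max\{r,\pi\}$. Write $w=\mathbb P(i\notin A)$ and $\mu=\mathbb P(i=m)$. Lemma 3.1 gives the following upper bounds.

| Event | Miss probability | Expected entries |
|---|---|---|
| True alarm | $(1-r)w+r\mu$ | $\max\{r,\eta\}w+r\mu$ |
| Surprise | $w+r\mu$ | $\eta w+r\mu$ |
| False alarm | $0$ | $rw$ |
| Penalty update | $0$ | $\eta w+r\mu$ |

Each row containing $\mu$ corresponds to one update. By Lemma 2.1(b), those terms cost at most $\mathcal E$ in total. The terms containing $w$ give the rest of (3.1). □

## 3.2 OFTPL with Switching Costs: Upper Bound

The penalty updates turn the second term of (3.1) into a quantity that depends only on the benchmark. Take $s\in\mathcal S_D$ and

$$\lambda=\frac{\eta e^\eta}{2-(2D+1)\eta}=\frac\eta2+O_D(\eta^2).$$

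Fix $\eta_0=\eta_0(D)>0$ so small that, for $\eta\le\eta_0$, we have $(2D+1)\eta\le1$, $s\eta\le\frac12$, and all probabilities in step 4 are at most one.

**Lemma 3.3.** Let $\eta\le\eta_0$, and let $\Theta$ be valid for all outcomes of the coins. For every $C$-set $S$,

$$\mathbb E\,\mathrm{cost}\le M(S)+J(S)/\eta+\lambda Q_s(S)+\mathcal E.\tag{3.2}$$

*Proof.* The coins of a round are independent of the probabilities $\mathbb P(i\notin A)$ at its start. Before a penalty update of $i$, that file has been updated at most once in the round. Averaging over the coins and using Lemma 2.1(c), we get

$$\mathbb EW_E\ge\lambda e^{-\eta}\,\mathbb EQ_s(W_P,W_U,W_F).$$

By the choice of $\lambda$, this says $\frac\eta2\mathbb EQ_s(W_P,W_U,W_F)\le(1-\frac\eta2-D\eta)\mathbb EW_E$. So (3.1) yields

$$\mathbb E\,\mathrm{cost}\le(1-\tfrac\eta2)\,\mathbb E(W_P+W_U+W_E)+\mathcal E.$$

The expected number of updates outside $S$ is $M(S)+\lambda Q_s(S)$. Lemma 2.1(a) completes the proof. □

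The term $\mathcal E$ is large only if $C$ files are all involved in many events. By then the benchmark is almost identified, and a warm start suffices for the remaining rounds.

**Theorem 3.1.** Given $s\in\mathcal S_D$, $Q\ge0$ and $n\ge1$, there is a policy such that

$$\mathbb E\,\mathrm{cost}\le M(S)+\sqrt{2HQ}+O_D\big(C+C^{1/4}\sqrt{n\ln C}\big)$$

whenever $Q_s(S)\le Q$ and $P(S)+U(S)+F(S)\le n$. In particular, for $n=P+U+F\ge1$,

$$R^*(P,U,F)\le\sqrt{2H\,V(P,U,F)}+O_D\big(C+C^{1/4}\sqrt{n\ln C}\big).\tag{3.3}$$

*Proof.* Put $Q'=Q+n/\sqrt C$ and $\eta=\min\{\eta_0,\sqrt{2H/Q'}\}$. Run Algorithm 1 from a cold start. End this first phase after the first round at which $C$ files have each had more than $n/\sqrt C$ events.

A round adds at most one event per file, and an event causes at most two updates. So $\Theta=2n/\sqrt C+2$ is valid. By (3.2), the expected cost of the phase exceeds that of $S$ by at most

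$$H/\eta+\eta Q/2+O_D\big(\eta^2Q+\eta n/\sqrt C+1\big).$$

The first two terms sum to at most $\sqrt{2HQ'}+H/\eta_0$. Moreover,

$$\eta^2Q\le2C,\qquad\eta n/\sqrt C\le C^{1/4}\sqrt{2n},\qquad\sqrt{2HQ'}\le\sqrt{2HQ}+C^{1/4}\sqrt{2n}.$$

So the first phase satisfies the claimed bound.

If the input continues, let $A_0$ consist of $C$ files that have each had more than $n/\sqrt C$ events. At most $n$ events concern files outside $S$, so $|A_0\setminus S|\le\sqrt C$. Restart, at cost at most $DC$, with a warm start from $A_0$, with $s=0$ and rate $\eta'=\min\{\eta_0,C^{1/4}\sqrt{(\ln C)/n}\}$. Now $\mathcal E=0$. By (3.2), the excess in the second phase is at most

$$\frac{1+\sqrt C\ln C}{\eta'}+O_D(\eta'n)=O_D\big(C+C^{1/4}\sqrt{n\ln C}\big).$$

For (3.3), choose the $s$ attaining the minimum in Definition 2.1. □

## 3.3 Arbitrary Policies with Switching Costs: Lower Bound

Call $(p,u,f)\ge0$ *admissible* if $(1-D)^+p\le Df\le p$. When $D=0$ we also require $f=0$. Put

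$$v=(2D-1)p+(2D+1)u+2Df.$$

**Lemma 3.4.** For every $(P,U,F)\ge0$ there is an admissible $(p,u,f)\le(P,U,F)$ with $v\ge V(P,U,F)$.

*Proof.* Take $u=U$. If $D=0$, take $p=f=0$. Otherwise use the first row that applies.

| Condition | $(p,f)$ | $(2D-1)p+2Df$ |
|---|---|---|
| $DF\ge P$ | $(P,P/D)$ | $(2D+1)P$ |
| $D\le\frac12$ | $(DF,F)$ | $(2D+1)DF$ |
| $(1-D)^+P\le DF$ | $(P,F)$ | $(2D-1)P+2DF$ |
| Otherwise | $(\frac{DF}{1-D},F)$ | $\frac D{1-D}F$ |

Each choice is admissible and at most $(P,F)$. Its value is one of the terms of the relevant minimum in (2.1). □

**A random input.** Fix admissible rates. File $1$ also serves as a filler, and we call a filler request or prediction *blank*. For each file $i$, including file $1$, two kinds of *episodes* occur at the times of independent Poisson processes. An episode is a finite block of rounds and takes no Poisson time.

- *Announced episodes* have rate $p/D$, and are absent if $p=0$. Put $\alpha=p/(p+f)$ and $\chi=1/\alpha-1/D$. Admissibility gives $\chi\in[0,1]$. Every round predicts $i$. With probability $1-\alpha$, the request is blank and the episode ends. Otherwise the request is $i$, and the episode continues with probability $\chi$.
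- *Unannounced episodes* have rate $u/(D+1)$. Every prediction is blank, and the first request is $i$. Each later request is $i$ with probability $D/(D+1)$. Otherwise it is blank and ends the episode.

Let $\nu$ be the number of non-blank requests in an episode. An announced episode has a geometric number of rounds with mean $1/(1-\alpha\chi)=D/\alpha$. Hence $\mathbb E\nu=D$, and the mean number of blank requests is $Df/p$. The recursion $\mathbb E\nu^2=\alpha(1+2\chi D+\chi\mathbb E\nu^2)$ gives $\mathbb E\nu^2=D(2D/\alpha-1)$. An unannounced episode has $\mathbb E\nu=D+1$ and $\mathbb E\nu^2=(D+1)(2D+1)$.

So for $i\ne1$, true alarms, surprises and false alarms form compound Poisson processes with mean rates $p$, $u$ and $f$. For every $i$, the number $X_i(\tau)$ of non-blank requests up to time $\tau$ satisfies

$$\mathbb EX_i(\tau)=(p+u)\tau,\qquad\operatorname{Var}X_i(\tau)=v\tau.\tag{3.4}$$

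A file $i\neq1$ may be *retired* at a stopping time of its own processes. The input lists, in time order, the episodes in $[0,\tau^*]$ of files not yet retired.

**Lemma 3.5.** For every policy there is a random variable $\mathcal M$ with $\mathbb E\mathcal M^2=O(N\tau^*)$ such that

$$\mathrm{cost}-M(S)\ge\sum_{i\in S}\big(X_i(\tau^*)-(p+u)\tau^*\big)-\mathcal M-DC/2\tag{3.5}$$

simultaneously for all $C$-sets $S$ that contain file $1$ and no retired file. The implied constant depends only on $D,p,u,f$. The catalog may contain further files without episodes, which need not be counted in $N$.

*Proof.* Condition on the policy's random seed. The switching cost is at least $D$ times the number of fetches, minus $DC/2$. Blank requests cost $S$ nothing. It therefore suffices to bound the policy's *gain*, defined as its hits on non-blank requests minus $D$ times its fetches, by $C(p+u)\tau^*+\mathcal M$.

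For an announced episode, let $Y^\circ$ be the cache just before it. For an unannounced episode, let $Y^\circ$ be the cache chosen after its first, blank, prediction. In both cases $Y^\circ$ is determined by the earlier episodes and the kind of episode. It does not depend on the episode's file $i$.

Define $G$ for each episode as follows.

- If $i\in Y^\circ$, let $G=\nu$.
- If $i\notin Y^\circ$ and $i$ is fetched during the episode, let $G=\nu'-D$. Here $\nu'$ counts the episode's non-blank requests from the round of the first such fetch onward.
- Otherwise let $G=0$.

The gain in the episode is at most $G$, and $|G|\le\nu+D$.

Just before a request, the expected number of remaining non-blank requests is exactly $D$. This holds in every round of an announced episode, and in every round after the first of an unannounced one. The fetch in the second case is decided at such a moment, so that case contributes zero in expectation. Given the past, the kind and the file, $G$ therefore has mean $\mathbf 1\{i\in Y^\circ\}\mathbb E\nu$.

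Since $|Y^\circ|\le C$, the compensator of $\sum G$ grows at rate at most $C(p+u)$. Let $\mathcal M$ be $\sum G$ minus its compensator at time $\tau^*$. By the isometry for compensated Poisson integrals [18], $\mathbb E\mathcal M^2=\mathbb E\sum G^2=O(N\tau^*)$. □

We now retire files along a straight line. This gives the main result.

**Theorem 3.2.** Fix $D\ge0$ and let $n=P+U+F$. As $C\to\infty$ and $n/C\to\infty$,

$$R^*(P,U,F)=\sqrt{2H\,V(P,U,F)}+o\big(\sqrt{Cn}\big),\tag{3.6}$$

uniformly over $N\ge2C$ and over the proportions of $P$, $U$ and $F$.

*Proof.* The upper bound is (3.3). For the lower bound we may pass to a subsequence along which $(P,U,F)/n$ converges and $C/N\to\rho\in[0,\frac12]$. Apply Lemma 3.4 to the limit of $(P,U,F)/n$. It gives admissible rates with $v\ge\lim V/n$. Since $R^*\ge0$, we may assume $v>0$. Suppose first that $\rho>0$.

*1) Retirement rule.* Put $g=-\ln(1-\rho)$ and $\Delta=n/(2H)$. Then $H/N\to g(1-\rho)$ and $\Delta\to\infty$. Define

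$$Z_i(x)=\frac{X_i(x\Delta)-(p+u)x\Delta}{\sqrt{v\Delta}},\qquad\zeta_i=\inf\{x:Z_i(x)\le-g-x/2\}.$$

Retire each $i\ne1$ at time $\zeta_i\Delta$. Fix $a>0$ and take $\tau^*=a\Delta$.

By (3.4) and the functional central limit theorem [18], $Z_i$ converges in law to a standard Brownian motion $Z$. Let $\zeta$ be its hitting time of the same line. The first-passage formulas for Brownian motion with drift [19, Section 3.5] give

$$\mathbb P(\zeta<\infty)=e^{-g}=1-\rho,\qquad\mathbb E[\zeta;\zeta<\infty]=2g(1-\rho).$$

Thus $\rho_a:=\mathbb P(\zeta>a)$ is strictly larger than $\rho$, and tends to $\rho$ as $a\to\infty$. Optional stopping at $\zeta\wedge a$ gives

$$z_a:=\mathbb E[Z(a);\zeta>a]=\mathbb E[g+\zeta/2;\zeta\le a]\ \xrightarrow[a\to\infty]{}\ 2g(1-\rho).\tag{3.7}$$

Almost surely, $\zeta\ne a$, and $Z$ crosses the line immediately if it hits it. So the path functionals $\mathbf 1\{\zeta>a\}$, $Z(a)\mathbf 1\{\zeta>a\}$ and $\zeta\wedge a$ are almost surely continuous at $Z$. Evaluated on the independent processes $Z_i$, they have bounded second moments, so their means converge. Chebyshev's inequality then gives, in probability and with sums over $i\ne1$,

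$$\frac1N\sum\mathbf 1\{\zeta_i>a\}\to\rho_a,\qquad\frac1N\sum Z_i(a)\mathbf 1\{\zeta_i>a\}\to z_a,\qquad\frac1N\sum\zeta_i\wedge a\to\mathbb E[\zeta\wedge a].$$

*2) The benchmark.* Since $\rho_a>\rho$, more than $C$ files survive with probability tending to one. Let $S$ consist of file $1$ and the $C-1$ other survivors with the largest $Z_i(a)$. Their average is at least the average over all survivors other than file $1$, and $Z_1(a)$ is bounded in probability. Hence, with probability tending to one,

$$\sum_{i\in S}Z_i(a)\ge N\big(\rho z_a/\rho_a-o(1)\big).\tag{3.8}$$

*3) The budgets.* The total lifetime of the files outside $S$, divided by $n$, converges in probability to

$$\frac{\mathbb E[\zeta\wedge a]-\rho a}{2g(1-\rho)}=\frac{\mathbb E[\zeta\wedge a;\zeta<\infty]}{\mathbb E[\zeta;\zeta<\infty]}<1.$$

For each file $i\ne1$ and each kind of event, consider the largest deviation of its count from its mean on $[0,\tau^*]$. By Doob's inequality this has expectation $O(\sqrt\Delta)$. The sum over files is $O(N\sqrt\Delta)=o(n)$. Events of rate zero do not occur for these files. Therefore $P(S)\le P$, $U(S)\le U$ and $F(S)\le F$ with probability tending to one.

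*4) A fixed input.* Let $\mathcal G$ be the event that (3.8) and the three budgets hold. It depends only on the input, and $\mathbb P(\mathcal G)\to1$. For any policy, Lemma 3.5 gives $\mathbb E[|\mathcal M|\mid\mathcal G]=O(\sqrt n)$. This quantity and $DC/2$ are both $o(\sqrt{Cn})$. Averaging (3.5) over $\mathcal G$, we find a fixed input in $\mathcal G$ with

$$\mathbb E\,\mathrm{cost}-M(S)\ge N\sqrt{v\Delta}\,\rho z_a/\rho_a-o(\sqrt{Cn}),$$

where the error term does not depend on the policy.

Append correctly predicted requests for the files of $S$ until $S$ is a best static cache. This leaves $P(S),U(S),F(S)$ unchanged and cannot lower the policy's cost. So the right side is a lower bound on $R^*$. The number $a$ was arbitrary, and (3.7) now gives

$$R^*\ge2H\sqrt{v\Delta}-o(\sqrt{Cn})=\sqrt{2Hvn}-o(\sqrt{Cn}).$$

*5) The case $\rho=0$.* Give episodes only to the first $\lfloor C/\varepsilon\rfloor$ files. The argument above applies with $H$ replaced by a quantity asymptotic to $C\frac{1-\varepsilon}{\varepsilon}\ln\frac1{1-\varepsilon}$. Let $\varepsilon\to0$ and use $H\le C$. □

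Theorem 3.2 has three consequences, all in the same limit. Write $M=P+U$.

**No predictions.** The minimax regret is asymptotic to $\sqrt{2(2D+1)HM}$. Indeed, Algorithm 1 with $s=0$ ignores the predictor and satisfies (3.2), while the random input with $p=f=0$ has a constant predictor.

**Required precision.** By (2.1), $V<(2D+1)M$ if and only if $P>DF$. So predictions improve the leading term exactly when their precision outside the best cache satisfies

$$\frac P{P+F}>\frac D{D+1}.$$

**Perfect predictions.** For $D\ge1$ the minimax regret is asymptotic to $\sqrt{2(2D-1)HM}$, since the random input with $u=f=0$ has no wrong prediction. For $D<1$ it is $o(\sqrt{CM})$. The leading constant is therefore discontinuous at $D=1$.

## 3.4 Regret in Terms of the Horizon and the Prediction Errors

We return to the parameters of [1]. Put $V_{T,L}=V(T-L,L,L)$. For example, when $D\ge1$,

$$V_{T,L}=\min\{(2D+1)T,\ (2D-1)T+2(D+1)L\}.$$

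**Theorem 3.3.** For all $T\ge1$ and $0\le L\le T$,

$$R^\circ(T,L)\le\sqrt{2HV_{T,L}}+O_D\big(C+C^{1/4}\sqrt{T\ln C}\big).$$

For fixed $D$, as $C\to\infty$ and $T/C\to\infty$, uniformly in $N$ and $L$,

$$R^\circ(T,L)\ge\tfrac15\sqrt{CV_{T,L}}-o\big(\sqrt{CT}\big).$$

*Proof.* Every $S$ has $P(S)+U(S)\le T$ and $U(S),F(S)\le L$. Since $0\le q_s\le2D+1$, it follows that $Q_s(S)\le Q_s(T-L,L,L)$ for $s\in\mathcal S_D$. Theorem 3.1 with $n=2T$ gives the upper bound.

For the lower bound, pass to a subsequence with $L/T\to\ell$. Apply Lemma 3.4 to $(1-\ell,\ell,\ell)$; as before, we may assume $v>0$. Use the random input on $2C$ files, with no retirement and $\tau^*=T/(7C)$.

Each file generates rounds at mean rate at most $p+2u+f\le3$. It generates wrong predictions at mean rate at most $u+f\le2\ell$, and none if $\ell=0$. By the law of large numbers, the input has at most $T$ rounds and $L$ errors with probability tending to one.

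As in [10], split files $3,\dots,2C$ into pairs. Let $S$ contain file $1$ and the more requested file of each pair. The maximum of two independent standard normal variables has mean $1/\sqrt\pi$. By the central limit theorem and Chebyshev's inequality, the sum in (3.5), divided by $C\sqrt{v\tau^*}$, converges in probability to $1/\sqrt\pi$. Conditioning as in step 4 of the previous proof gives regret at least $\sqrt{CvT/(7\pi)}-o(\sqrt{CT})$. Finally, $7\pi<25$. □

One checks from (2.1) that $V_{T,L}\le2D(T+L)+L$. Hence our leading term is smaller than (1.1) by a factor of at least $2(\ln(Ne/C)/\pi)^{1/4}>1.7$, for all $D$ and $L$. When $D<1$ and errors are rare, the improvement is much larger.

**Theorem 3.4.** Let $D<1$. There is a policy, knowing neither $T$ nor $L$, whose regret on every input with $T$ rounds and $L$ wrong predictions is

$$O_D\Big(C+\sqrt{CL}+\sqrt{T\ln C/C}\Big).$$

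*Proof.* Use Algorithm 1 with $s=1/(1-D)$, $\lambda=0$ and $\eta\le1/(2s)$. Then $q_s=-1$, $W_E=0$ and $W_U,W_F\le L$. So (3.1) gives

$$\mathbb E\,\mathrm{cost}\le(1-\eta)(W_P+W_U)+(1+D+Ds)\eta L+\mathcal E.$$

Since $1-\eta\le(1-\eta/2)^2$, Lemma 2.1(a) yields, for every $S$,

$$\mathbb E\,\mathrm{cost}\le(1-\tfrac\eta2)M(S)+J(S)/\eta+4s(\eta L+\eta\Theta+\eta h+1).\tag{3.9}$$

Suppose first that upper bounds $T$ and $L$ are known. Put

$$\eta_1=\min\Big\{\frac1{2s},\sqrt{\frac C{L+1}}\Big\},\qquad\eta_2=\min\Big\{\frac1{2s},\sqrt{\frac{\ln C}{L+T/C}}\Big\},\qquad h_2=\frac{\ln C}{\eta_2}.$$

Let $\Theta_t$ be the $C$-th largest request count after $t$ rounds. Let $M_t$ be the number of misses of the best static cache for those rounds.

*1) First phase.* Run from a cold start with rate $\eta_1$ until $\Theta_t\ge\max\{h_2,M_t/(8s)\}$ or the input ends. Let $t$ be the last round of this phase, and let $A_0$ be the $C$ most requested files so far. Since $M_t$ is nondecreasing, $\Theta_t\le h_2+M_t/(8s)+1$.

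Apply (3.9) with $S=A_0$. The term $-\eta_1M_t/2$ cancels the contribution of $M_t/(8s)$. So the expected cost of the phase is at most

$$M_t+O_D\big(C+\sqrt{CL}+h_2\big).$$

*2) Second phase.* If the input continues, make a warm start from $A_0$ with rate $\eta_2$, at cost at most $DC$. Let $S$ be a best static cache for the whole input, and put $d=|A_0\setminus S|$. Apply (3.9) with $\Theta=T/C$. The expected cost of this phase exceeds that of $S$ by at most

$$dh_2+O_D\big(h_2+\eta_2(L+T/C)+\ln C\big).$$

In the first phase, $S$ missed at least $\max\{M_t,d\Theta_t\}$ requests. Since $M_t\le8s\Theta_t$ and $\Theta_t\ge h_2$, this is at least $M_t+(d-8s)^+h_2$. The surplus pays for all but $8sh_2$ of the term $dh_2$. The total regret is thus

$$O_D\big(C+\sqrt{CL}+h_2+\eta_2(L+T/C)\big)=O_D\Big(C+\sqrt{CL}+\sqrt{T\ln C/C}\Big).$$

*3) Unknown parameters.* Use epochs $e=0,1,\dots$. End epoch $e$ once its own length $T'$ and error count $L'$ satisfy $CL'+T'\ln C/C\ge4^eC^2$. Within it, run the policy above with the bounds $T'\le4^eC^3/\ln C+1$ and $L'\le4^eC+1$. The epoch has regret $O_D(2^eC)$, including the restart.

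The total regret is at most the sum over epochs. If the last epoch has index $e\ge1$, then $4^{e-1}C^2\le CL+T\ln C/C$. Summing the geometric series proves the theorem. □

# Chapter 4. Numerical Illustration

The table evaluates (2.1); it is not a simulation. We take $U=F$ and call $P/M$ the accuracy. Each of the four middle columns gives $\sqrt{V/((2D+1)M)}$, the limiting ratio of the minimax regret with predictions to the minimax regret without them.

| $D$ | Accuracy 100% | 90% | 75% | 50% | Predictions help above |
|---|---|---|---|---|---|
| 0.5 | 0 | 0.39 | 0.61 | 0.87 | 33.3% |
| 0.9 | 0 | 0.65 | 0.79 | 0.98 | 47.4% |
| 1 | 0.58 | 0.68 | 0.82 | 1 | 50% |
| 5 | 0.90 | 0.96 | 1 | 1 | 83.3% |

For these costs, predictions help at accuracies well below the 97% suggested by the comparison in [1]. Perfect predictions help for every $D$, but at $D=5$ they remove only about a tenth of the regret.

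# Chapter 5. Conclusions

For large caches with next-request predictions and switching costs, the minimax small-loss regret has leading term $\sqrt{2HV}$. An integral policy with a hard capacity constraint attains it. The formula gives the precision threshold $D/(D+1)$ and shows a discontinuity at $D=1$.

The exact constant requires known budgets and the limit $C\to\infty$, $n/C\to\infty$. In terms of $T$ and $L$ alone, our leading terms differ by a factor of at most $5\sqrt2$. We do not claim that the last term of Theorem 3.4 is optimal; for $D=0$ it is unnecessary by [6]. Exact constants for a fixed cache size and for batched requests are not addressed here.
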